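\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{A Cube-Root Law for the Conditioning of Globally Optimal Semi-Nonnegative Matrix Factorizations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For nonnegative data, an optimal semi-nonnegative matrix factorization (semi-NMF) $X\approx WH$, $H\ge0$, can usually be obtained by projecting onto $k$ leading eigenvectors of the scatter matrix and enclosing the projected samples in a cone with $k$ generators. All such cones give the same error. We ask how well conditioned the basis matrix $W$ can be. When the projected data are nonnegative, we construct a globally optimal factorization with condition number $O(k^{1/3})$, whatever the numbers of features and samples. The exponent is optimal: some nonnegative matrices of rank $k$ require $\Omega(k^{1/3}/\log k)$. On the same matrices, every method that forms $H$ from rescaled rows of the data incurs $\Omega(\sqrt k)$. For general nonnegative inputs, no bound in terms of $k$ holds at the exact optimum. However, condition number $O(\sqrt{k/\varepsilon})$ suffices to reconstruct every sample within a factor $1+\varepsilon$ of its squared projection error, and for this guarantee the order is sharp in both parameters. Both constructions run in expected polynomial time.
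\end{abstract}

\section{Introduction}

Semi-NMF represents each sample as a nonnegative combination of $k$ basis vectors whose entries may have either sign \cite{ding}. It is NP-hard in general. For $X\ge0$ with $X^TX$ irreducible, however, Gillis and Kumar \cite{gk} showed that its optimal error equals that of the truncated singular value decomposition (SVD).

Lu \cite{lu} gave a geometric construction in the same direction. The data are projected onto the leading eigenspace of the scatter matrix, and successive farthest pairs determine an enclosing cone. Its generators form $W$, and the coefficients are obtained by applying $(W^TW)^{-1}W^T$ to the projected data. If these data are nonnegative and $k\le2$, the basis can also be taken nonnegative, as in Thomas's theorem \cite{thomas}. We do not use the claim of \cite{lu} that the SVD error is attained for all mixed-sign inputs; it fails for $X=(1,-1)$ and $k=1$.

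The reconstruction error does not distinguish between enclosing cones, but the stability of the coefficients does. Their sensitivity to noise is governed by the condition number $\cond(W)$, which neither \cite{gk} nor \cite{lu} bounds. Nonnegative data of rank two fit inside a right angle, so there $\cond(W)=1$ is possible. \emph{How well conditioned can a globally optimal basis be in rank $k$?}

We prove that for nonnegative projected data the worst-case answer is $k^{1/3}$, up to one logarithmic factor. For arbitrary nonnegative inputs we determine, up to constants, the trade-off between conditioning and the error on individual samples.

We have not found this question in the literature. Dreisigmeyer \cite{dreis} constrains the angles between semi-NMF basis vectors and solves the resulting problem locally. In separable NMF, the condition number of a given basis is a parameter of the error analysis \cite{gv}. The best earlier bounds we know come from row selection, where $H$ consists of $k$ of the $m$ rows of the data. Maximum-volume selection gives $\cond(W)\le\sqrt{k(m-k)+1}$ \cite{gtz}, which becomes $O(k)$ if the rows are first sparsified and reweighted \cite{bss}. The Goreinov--Tyrtyshnikov--Zamarashkin conjecture \cite{gtz} would improve this to $O(\sqrt k)$; see \cite{sp,sun} for its status. We show that row selection can never do better than $\sqrt k$. Our construction passes this barrier by using nonnegative combinations of rows.

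The closest methods come from work on the Banach--Mazur distance to the cube. Selecting most of a basis and then completing it is a strategy of Bourgain and Szarek \cite{bs} and Giannopoulos \cite{gian}. Here the completion must have nonnegative coefficients. We obtain it by repeated clipping, in the spirit of \cite{lv}, followed by a stable version of the rank-one shift in \cite{gk}. Our lower bound follows the random-polytope method of Gluskin \cite{gluskin}, Szarek \cite{sz90,sz91} and Tikhomirov \cite{tikh}. Coefficient rounding and inverse-trace estimates also appear in Friedland's recent work \cite{fr1,fr2}; see \cite{fny} for related progress. These papers concern distances between symmetric convex bodies, and we do not invoke their theorems.

Section 2 states and proves the results. Section 3 collects the constructions into an algorithm, Section 4 gives examples and comparisons, and Section 5 concludes.

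\section{Problem Formulation and Main Results}

Let $X\in\R^{m\times n}$ have columns $x_j$, and let $k\le\operatorname{rank}X$. Semi-NMF minimizes $\|X-WH\|_F^2$ over $W\in\R^{m\times k}$ and $H\in\R_{\ge0}^{k\times n}$. Let $U\in\R^{m\times k}$ consist of orthonormal leading eigenvectors of the scatter matrix $XX^T$, and put
\[
\tilde X=UU^TX,\qquad r_j=x_j-\tilde x_j .
\]
By the Eckart--Young theorem, any factorization $\tilde X=WH$ with $H\ge0$ is globally optimal. When $X\ge0$, the Perron--Frobenius theorem lets us take the first column $u$ of $U$ nonnegative, and we do so.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_*$ for the sum of the singular values. The order $\ge$ is entrywise, $\succeq$ is the semidefinite order, and $v_\pm=\max(\pm v,0)$. We set $\cond(W)=\|W\|/\sigma_{\min}(W)$ and $W^+=(W^TW)^{-1}W^T$. The lengths of the columns of $W$ are part of the choice, so our lower bounds hold under every normalization. The letters $C,c$ denote positive absolute constants.

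We use the following published results. In (F1) and (F2), the vectors $v_1,\dots,v_N\in\R^k$ satisfy $\sum_av_av_a^T=I$, and the asserted objects can be found in polynomial time.
\begin{itemize}
\item[(F1)] \cite[Theorem 3.1]{bss} There are weights $s_a\ge0$, at most $4k$ of them nonzero, with $I\preceq\sum_as_av_av_a^T\preceq9I$.
\item[(F2)] \cite[Theorem 2]{ss} For $0<\gamma<1$, some $\lfloor(1-\gamma)^2k\rfloor$ of the $v_a$ form a matrix with smallest singular value at least $\gamma\sqrt{k/N}$.
\item[(F3)] \cite{ds,gordon} Let $G\in\R^{k\times m}$, $k\le m$, and $g\in\R^m$ be standard Gaussian, and let $K$ be a closed subset of the unit sphere of $\R^m$. With probability at least $1-3e^{-s^2/2}$, all singular values of $G$ are within $\sqrt k+s$ of $\sqrt m$, and
$\min_{a\in K}|Ga|\ge\sqrt{k-1}-\E\max_{a\in K}g^Ta-s$.
\item[(F4)] \cite[Theorem 1.6]{tropp} If $Y_i$ are independent centered $k\times k$ matrices with $\|Y_i\|\le b$, and both $\|\sum\E Y_iY_i^T\|$ and $\|\sum\E Y_i^TY_i\|$ are at most $v$, then
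$\Prob(\|\sum Y_i\|\ge s)\le2k\exp\bigl(-\frac{s^2/2}{v+bs/3}\bigr)$.
\item[(F5)] \cite[Section 3.2]{muir} Let $V=G^TG$ with $G\in\R^{N\times k}$ standard Gaussian and $N\ge k$. On positive definite matrices, $V$ has density proportional to $(\det V)^{(N-k-1)/2}e^{-\tr V/2}$. The reciprocal of a $p\times p$ principal minor of $V^{-1}$ is distributed as a product of independent $\chi^2$ variables with $N-k+1,\dots,N-k+p$ degrees of freedom.
\end{itemize}

Our plan is to find $A\in\R_{\ge0}^{m\times k}$ for which $B=U^TA$ is well conditioned. Then
\begin{equation}\label{eq:WH}
W=UB^{-T},\qquad H=A^T\tilde X
\end{equation}
satisfy $WH=\tilde X$ and $\cond(W)=\cond(B)$, and $H\ge0$ whenever $\tilde X\ge0$. The first lemma allows us to add a large rank-one term without creating a small singular value.

\begin{lemma}\label{lem:shift}
Let $B\in\R^{k\times k}$ be invertible and $y,\nu\in\R^k$. There is $t\ge\nu$ with $|t|\le4|\nu|$ and $\|(B+yt^T)^{-1}\|\le5\|B^{-1}\|$.
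\end{lemma}

\begin{proof}
If $y=0$ or $\nu=0$, take $t=\nu$. Otherwise let $v=B^{-1}y$, and let $h$ be the longer of $v_+,v_-$, normalized to unit length. Then $h\ge0$ and $|h^Tv|\ge|v|/\sqrt2$. Consider the two candidates
\[
t=\nu\qquad\text{and}\qquad t=\nu+2\sqrt2\,|\nu|h .
\]
Both have norm at most $4|\nu|$. Their values of $1+t^Tv$ differ by at least $2|\nu||v|$, so one of them has $|1+t^Tv|\ge|\nu||v|$. For that candidate, the bound follows from
\[
(B+yt^T)^{-1}=\Bigl(I-\frac{vt^T}{1+t^Tv}\Bigr)B^{-1}.\qedhere
\]
\end{proof}

The next lemma is the main tool for both upper bounds. It removes $d$ small singular values by a nonnegative perturbation whose size depends only on $d$.

\begin{lemma}\label{lem:lift}
Let $U\in\R^{m\times k}$ have orthonormal columns, and let $B_0\in\R^{k\times k}$ have at most $d$ singular values smaller than $1$. There is $A\in\R_{\ge0}^{m\times k}$ with
\[
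\|A\|_F\le260\sqrt d,\qquad \sigma_{\min}(B_0+U^TA)\ge1/10 .
\]
\end{lemma}

\begin{proof}
Put $\theta_j=\frac12+2^{-j-1}$ and $c_j=2^{j+5}$. We construct $B_{j+1}=B_j+U^TZ_j$ for $j=0,1,\dots$. Let $d_j$ be the number of singular values of $B_j$ below $\theta_j$, so that $d_0\le d$. We stop when $d_j=0$.

Suppose $d_j>0$. Let $E,F\in\R^{k\times d_j}$ contain the corresponding left and right singular vectors. Draw a Haar-distributed orthogonal matrix $O$ of order $d_j$, and set $T=2UEOF^T$. Adding $U^TT$ to $B_j$ replaces the diagonal block $\Sigma$ of small singular values by $\Sigma+2O$. Since $\|\Sigma\|\le1$,
\begin{equation}\label{eq:raised}
\sigma_{\min}(B_j+U^TT)\ge\theta_j .
\end{equation}
Let $p_{ja}$ be the norm of row $a$ of $UE$, and $q_{ji}$ the norm of row $i$ of $F$. Then $\sum_ap_{ja}^2=\sum_iq_{ji}^2=d_j$. Clip $T$ from below:
\begin{equation}\label{eq:clip}
(Z_j)_{ai}=\max(T_{ai},-s_{ai}),\qquad s_{ai}=c_jp_{ja}q_{ji}/\sqrt{d_j}.
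\end{equation}
If $s_{ai}=0$, then $T_{ai}=0$. Otherwise $0\le(Z_j-T)_{ai}\le T_{ai}^2/(4s_{ai})$. The entry $T_{ai}$ is $2p_{ja}q_{ji}$ times a coordinate of a uniform unit vector in $\R^{d_j}$, so $\E T_{ai}^4\le48p_{ja}^4q_{ji}^4/d_j^2$. Hence
\[
\E\|Z_j-T\|_F^2\le\sum_{a,i}\frac{3p_{ja}^2q_{ji}^2}{c_j^2d_j}=\frac{3d_j}{c_j^2}.
\]
With probability at least $1/4$ we have $\|Z_j-T\|_F^2\le4d_j/c_j^2$. Fix such an $O$. Mirsky's inequality $\sum_i(\sigma_i(M)-\sigma_i(M'))^2\le\|M-M'\|_F^2$ and \eqref{eq:raised} give
\[
d_{j+1}(\theta_j-\theta_{j+1})^2\le4d_j/c_j^2,\qquad\text{that is,}\qquad d_{j+1}\le d_j/16 .
\]

The process therefore stops, and $Z=\sum_jZ_j$ satisfies $\sigma_{\min}(B_0+U^TZ)\ge\frac12$. Clipping does not increase absolute values, so $\|Z\|_F\le\sum_j2\sqrt{d_j}\le3\sqrt d$. Define nonnegative vectors $\mu,\nu$ by
\begin{equation}\label{eq:munu}
\mu_a^2=\sum_jc_jp_{ja}^2/\sqrt{d_j},\qquad \nu_i^2=\sum_jc_jq_{ji}^2/\sqrt{d_j}.
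\end{equation}
By Cauchy--Schwarz, $Z\ge-\mu\nu^T$. Also $|\mu|^2=|\nu|^2=\sum_jc_j\sqrt{d_j}\le64\sqrt d$. Apply Lemma \ref{lem:shift} to $B_0+U^TZ$, $y=U^T\mu$ and $\nu$. The matrix $A=Z+\mu t^T$ is nonnegative, has $\|A\|_F\le(3+256)\sqrt d$, and gives smallest singular value at least $1/10$.
\end{proof}

Taking $B_0=0$ already gives condition number $O(\sqrt k)$. We do better by using row selection for all but $O(k^{2/3})$ directions. The hypothesis below holds, in particular, for every nonnegative matrix of rank $k$.

\begin{theorem}\label{thm:upper}
If $\tilde X\ge0$, there is a globally optimal semi-NMF $\tilde X=WH$ with
\[
\cond(W)\le Ck^{1/3}.
\]
The basis $W$ is computed from $U$ alone.
\end{theorem}

\begin{proof}
The case $k=1$ is immediate. Let $k\ge2$ and $\gamma=k^{-1/3}$. Apply (F1) to the rows $v_a$ of $U$, and put $M=\sum_as_av_av_a^T$. Then apply (F2) to the at most $4k$ vectors $\sqrt{s_a}M^{-1/2}v_a$ with $s_a>0$. Since $I\preceq M\preceq9I$, we obtain a set $S$ of $\lfloor(1-\gamma)^2k\rfloor$ indices such that the matrix with columns $\sqrt{s_a}v_a$, $a\in S$, has all singular values in $[\gamma/2,3]$.

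Let $A_0\in\R_{\ge0}^{m\times k}$ have columns $(2/\gamma)\sqrt{s_a}\,e_a$, $a\in S$, followed by zero columns. Then $B_0=U^TA_0$ has norm at most $6/\gamma$. The number of its singular values below $1$ is
\[
d=k-|S|\le2\gamma k+1\le3k^{2/3}.
\]
Let $A_1$ be given by Lemma \ref{lem:lift}, and use $A=A_0+A_1$ in \eqref{eq:WH}. We obtain
\[
\cond(W)\le10\bigl(6/\gamma+260\sqrt d\bigr)\le Ck^{1/3}.\qedhere
\]
\end{proof}

We now show that the exponent cannot be lowered. The proof rounds $A$ to a member of a finite family and takes a union bound. The quantity $\|B^{-1}\|_*$ controls both the size of this family and the probability that a given member succeeds, so it cancels from the comparison. The next two lemmas supply these two estimates.

\begin{lemma}\label{lem:round}
Let $k$ be sufficiently large, $m\le2k$ and $1\le\kappa\le k$. Let $\Phi\in\R^{k\times m}$ and $A\in\R_{\ge0}^{m\times k}$ satisfy $\|\Phi\|\le3$ and $\|A\|\le10\kappa$. Suppose that the singular values of $B=\Phi A$ lie in $[1,\kappa]$, and put $d=\|B^{-1}\|_*$. Then there is $A'\in\R^{m\times k}$ such that:
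\begin{itemize}
\item[(a)] $A'$ has at most $C\kappa^2d\log k$ nonzero entries, each a ratio of positive integers not exceeding $k^4$;
\item[(b)] $\|A'\|_F^2\le460k\kappa^2$;
\item[(c)] $\Phi A'$ is invertible, $\|(\Phi A')^{-1}\|\le2$, and $\|(\Phi A')^{-1}\|_*\ge d/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Take an SVD $B=P\Sigma Q^T$, and set $\alpha_a=\Sigma^{-1/2}P^T\Phi e_a$ and $\beta_i=\Sigma^{-1/2}Q^Te_i$. Then
\begin{equation}\label{eq:frames}
\sum_a\alpha_a\alpha_a^T\preceq9\Sigma^{-1}\preceq9I,\qquad \sum_i\beta_i\beta_i^T=\Sigma^{-1}\preceq I .
\end{equation}
In particular, $|\alpha_a|\le3$, $|\beta_i|\le1$, $\sum_a|\alpha_a|^2\le9d$ and $\sum_i|\beta_i|^2=d$. Put $R_a=\sum_iA_{ai}|\beta_i|$ and $T_i=\sum_aA_{ai}|\alpha_a|$. Since $\|A\|\le10\kappa$ and $k/\kappa\le d\le k$,
\begin{equation}\label{eq:sums}
\sum_aR_a^2\le100\kappa^2d,\qquad \sum_iT_i^2\le900\kappa^2d,\qquad \sum_{a,i}A_{ai}\le15k\kappa\le15\kappa^2d .
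\end{equation}
Let $\Lambda=76\log(8k)$ and
\[
q_{ai}=\bigl\lceil\Lambda\,(1+|\beta_i|R_a+|\alpha_a|T_i)\bigr\rceil .
\]
Round each $A_{ai}$ independently and without bias to an adjacent multiple of $1/q_{ai}$. Call the result $A'=A+\Delta$. Then
\[
|\Delta_{ai}|\le1/q_{ai},\qquad \E\Delta_{ai}^2\le A_{ai}/q_{ai},\qquad \Prob(A'_{ai}\ne0)\le q_{ai}A_{ai}.
\]
By \eqref{eq:sums}, $R_a,T_i\le30k^{3/2}$. For large $k$ the denominators are thus at most $k^2$, and the numerators at most $k^4$. The expected number of nonzero entries is at most
\[
2\Lambda\Bigl(\sum_{a,i}A_{ai}+\sum_aR_a^2+\sum_iT_i^2\Bigr)\le2030\Lambda\kappa^2d .
\]
Also $\E\|A'\|_F^2\le100k\kappa^2+15k\kappa\le115k\kappa^2$. By Markov's inequality, each of (a) and (b) fails with probability at most $1/4$.

Let $Y=\sum_{a,i}\Delta_{ai}\alpha_a\beta_i^T$. Each summand has norm at most $3/\Lambda$. The choice of $q_{ai}$ gives, for each $a$ and each $i$ respectively,
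\[
\sum_i|\beta_i|^2\,\E\Delta_{ai}^2\le1/\Lambda,\qquad \sum_a|\alpha_a|^2\,\E\Delta_{ai}^2\le1/\Lambda .
\]
By \eqref{eq:frames}, (F4) applies with $v=9/\Lambda$ and yields $\Prob(\|Y\|\ge\frac12)\le2ke^{-\Lambda/76}=\frac14$. Fix an outcome with (a), (b) and $\|Y\|\le\frac12$. Then $\Phi A'=P\Sigma^{1/2}(I+Y)\Sigma^{1/2}Q^T$, so
\[
Q^T(\Phi A')^{-1}P=\Sigma^{-1/2}(I+Y)^{-1}\Sigma^{-1/2}.
\]
This matrix has norm at most $2$. If $z=(I+Y)^{-1}x$, then $|x-z|\le|z|$, whence $x^Tz\ge|x|^2/2$. Thus the diagonal entries of $(I+Y)^{-1}$ are at least $\frac12$, and the displayed matrix has trace at least $d/2$. This proves (c).
\end{proof}

Part (b) of the next lemma is a version, for arbitrary covariance, of an estimate of Szarek \cite{sz91}.

\begin{lemma}\label{lem:gauss}
Let $\Phi\in\R^{k\times m}$ have independent $N(0,1/k)$ entries, and let $A'\in\R^{m\times k}$ be a fixed matrix of rank $k$. Put $\tau^2=k\tr(A'^TA')^{-1}$, and let $t_1\ge\dots\ge t_k$ be the singular values of $(\Phi A')^{-1}$. For an absolute constant $C_1$:
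\begin{itemize}
\item[(a)] $\Prob(t_1\le s)\le e^{-\tau^2/(2s^2)}$ for $s>0$;
\item[(b)] $\Prob(t_j\ge C_1\tau/j)\le e^{-j^2/36}$ for $8\le j\le k$.
\end{itemize}
\end{lemma}

\begin{proof}
By rotation invariance, the $t_i^2$ are distributed as the eigenvalues of $D^{1/2}V^{-1}D^{1/2}$. Here $V=G^TG$ with $G$ a standard Gaussian $k\times k$ matrix, and $D$ is positive diagonal with trace $\tau^2$.

(a) The event is $V\succeq D/s^2$. By (F5), the density $f$ of $V$ is proportional to $(\det V)^{-1/2}e^{-\tr V/2}$. Therefore $f(V'+D/s^2)\le e^{-\tau^2/(2s^2)}f(V')$ for every $V'\succ0$. Integrate over $V'$.

(b) Let $p=\lfloor j/2\rfloor$, so that $p\ge4$ and $p\ge j/3$. Append $p$ independent Gaussian rows to $G$. Let $\hat V$ be the new Gram matrix and $M=D^{1/2}\hat V^{-1}D^{1/2}$. Since $\hat V-V$ has rank at most $p$, interlacing shows that the $p$th largest eigenvalue of $M$ is at least $t_{2p}^2\ge t_j^2$. Hence the $p$th elementary symmetric function $\xi$ of the eigenvalues of $M$ satisfies
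\[
t_j^{2p}\le\xi=\sum_{|S|=p}\Bigl(\prod_{i\in S}D_{ii}\Bigr)\det\bigl((\hat V^{-1})_{SS}\bigr).
\]
By (F5), each minor is distributed as the reciprocal of a product of $p$ independent $\chi^2$ variables, each with at least $p$ degrees of freedom. Stirling's formula gives
\[
\E(\chi_p^2)^{-p/4}=2^{-p/4}\,\Gamma(p/4)/\Gamma(p/2)\le(C/p)^{p/4}.
\]
Each minor therefore has $L^{p/4}$ norm at most $(C/p)^p$. By Minkowski's inequality,
\[
\|\xi\|_{L^{p/4}}\le\frac{\tau^{2p}}{p!}\Bigl(\frac Cp\Bigr)^p\le\Bigl(\frac{eC\tau^2}{p^2}\Bigr)^p .
\]
Markov's inequality now gives $\Prob(t_j^2\ge e^2C\tau^2/p^2)\le e^{-p^2/4}$. Take $C_1=3e\sqrt C$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $k$ be sufficiently large, $m=\lceil3k/2\rceil$, and $L$ a uniformly random $k$-dimensional subspace of $\R^m$. With probability at least $1-e^{-ck}$, the following holds. Any matrix $X$ whose columns generate the cone $L\cap\R_{\ge0}^m$ has rank $k$, and every factorization $X=WH$ with $W\in\R^{m\times k}$ and $H\ge0$ satisfies
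\[
\cond(W)\ge\frac{c\,k^{1/3}}{\log k}.
\]
If the rows of $H$ are positive multiples of rows of $X$, then $\cond(W)\ge c\sqrt k$.
\end{theorem}

\begin{proof}
Realize $L$ as the row space of the matrix $\Phi$ of Lemma \ref{lem:gauss}. Apply (F3) with $s=\sqrt k/100$ and $K$ the set of nonnegative unit vectors, for which $\E\max_{a\in K}g^Ta\le\E|g_+|\le\sqrt{m/2}$. Since $1-\sqrt{3/4}>0.13$, with probability at least $1-e^{-ck}$ we have
\begin{equation}\label{eq:good}
\|\Phi\|\le3,\qquad |\Phi a|\ge|a|/10\quad\text{for all }a\in L\cup\R_{\ge0}^m .
\end{equation}

\emph{Step 1: from a factorization to a nonnegative matrix $A$.} Assume \eqref{eq:good}. The kernel of $\Phi$ contains no nonzero nonnegative vector. By Gordan's theorem of the alternative, $L$ contains a strictly positive vector, so $X$ has rank $k$.

If $X=WH$, then $W$ has range $L$ and $W^+X=H\ge0$. The rows of $W^+$ thus lie in the dual cone of $L\cap\R_{\ge0}^m$, which is $L^\perp+\R_{\ge0}^m$ by Farkas' lemma. Hence $\Phi(W^+)^T=\Phi A$ for some $A\ge0$. These rows also lie in $L$, so \eqref{eq:good} gives $\cond(\Phi A)\le30\cond(W)$. Rescale $A$ so that $B=\Phi A$ has $\sigma_{\min}(B)=1$. The nonnegative matrix $A^TA$ has a leading unit eigenvector $h\ge0$. Applying \eqref{eq:good} to $Ah\ge0$ yields
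\begin{equation}\label{eq:normA}
\|A\|=|Ah|\le10\|B\|\le300\cond(W).
\end{equation}

\emph{Step 2: a finite family.} Let $\kappa=c_0k^{1/3}/\log k$, with $c_0>0$ to be chosen. For each integer $\ell\in[k/(2\kappa),k]$, let $\mathcal N_\ell$ be the set of matrices of rank $k$ that satisfy Lemma \ref{lem:round}(a) and (b) with $2\ell$ in place of $d$. This set does not depend on $\Phi$. Counting the positions and values of the nonzero entries gives
\begin{equation}\label{eq:count}
\log|\mathcal N_\ell|\le C_2\kappa^2\ell\log^2k=C_2c_0^3\,\frac{k\ell}{\kappa\log k}.
\end{equation}
Suppose that \eqref{eq:good} holds and some factorization has $\cond(W)\le\kappa/30$. By \eqref{eq:normA}, Lemma \ref{lem:round} applies. For $\ell=\lfloor\|B^{-1}\|_*\rfloor$, it produces $A'\in\mathcal N_\ell$ such that, in the notation of Lemma \ref{lem:gauss},
\begin{equation}\label{eq:event}
t_1\le2,\qquad \sum_jt_j\ge\ell/2 .
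\end{equation}

\emph{Step 3: the union bound.} Fix $\ell$ and $A'\in\mathcal N_\ell$. We bound the unconditional probability of \eqref{eq:event}. Put $\omega=\ell/(4\log k)$.

If $\omega\le C_1\tau$, Lemma \ref{lem:gauss}(a) gives the bound $e^{-\tau^2/8}\le e^{-\tau\omega/(8C_1)}$. Now suppose $\omega>C_1\tau$. Since $\sum_{j\le k}1/j<2\log k$, event \eqref{eq:event} forces $t_j\ge\omega/j$ for some $j$. As $t_j\le2$, this index has $j\ge\omega/2\ge8$. Lemma \ref{lem:gauss}(b) then gives the bound $ke^{-\omega^2/144}\le ke^{-C_1\tau\omega/144}$.

By Cauchy--Schwarz, $\tau^2\ge k^3/\|A'\|_F^2\ge k^2/(460\kappa^2)$. In both cases, therefore, \eqref{eq:event} has probability at most
\[
k\exp\Bigl(-c_1\frac{k\ell}{\kappa\log k}\Bigr).
\]
The constants $c_1,C_2$ do not depend on $c_0$. Choose $c_0$ with $C_2c_0^3\le c_1/2$. By \eqref{eq:count}, the sum over all $\ell$ and $A'$ is at most
\[
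k^2\exp\Bigl(-\frac{c_1k^2}{4\kappa^2\log k}\Bigr)\le e^{-k}.
\]
This proves the first bound.

\emph{Step 4: row selection.} Here $H=A^TX$, where the columns of $A$ are positive multiples of coordinate vectors $e_a$, $a\in S$, with $|S|=k$. Then $A^T$ and $W^+$ agree on $L$, so this $A$ can be used in Step 1. By \eqref{eq:normA}, the column submatrix $\Phi_S$ satisfies $\|\Phi_S^{-1}\|\le\|A\|\le300\cond(W)$. Lemma \ref{lem:gauss}(a) with $\tau=k$ gives $\Prob(\|\Phi_S^{-1}\|\le\sqrt k/2)\le e^{-2k}$ for each $S$. There are at most $4^k$ sets $S$, and the second bound follows.
\end{proof}

The two theorems also settle an approximation problem for completely positive matrices, which are the matrices $X^TX$ with $X\ge0$.

\begin{corollary}
For every completely positive $n\times n$ matrix $M$ of rank $k$ there is $H\in\R_{\ge0}^{k\times n}$ with $H^TH\preceq M\preceq Ck^{2/3}H^TH$. The exponent $2/3$ cannot be lowered.
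\end{corollary}

\begin{proof}
Write $M=X^TX$ with $X\ge0$. Apply Theorem \ref{thm:upper} and rescale so that $\sigma_{\min}(W)=1$. Conversely, if $H^TH\preceq X^TX\preceq\kappa^2H^TH$, then $H$ has rank $k$, and $Hv\mapsto Xv$ defines a matrix $W$ with $X=WH$ and $\cond(W)\le\kappa$. Now use Theorem \ref{thm:lower}.
\end{proof}

We turn to arbitrary nonnegative inputs, for which $\tilde X$ may have negative entries. It is enough to move each projected sample along the Perron vector $u$, by an amount proportional to its own residual.

\begin{theorem}\label{thm:robust}
Let $X\ge0$ and $0<\varepsilon\le1$. There are $W\in\R^{m\times k}$ and $H\ge0$ with $\cond(W)\le C\sqrt{k/\varepsilon}$ such that the columns $h_j$ of $H$ satisfy
\begin{equation}\label{eq:each}
|x_j-Wh_j|^2\le(1+\varepsilon)|r_j|^2\qquad\text{for every }j .
\end{equation}
In particular, $\|X-WH\|_F^2\le(1+\varepsilon)\|X-\tilde X\|_F^2$.
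\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:lift} with $B_0=0$ and $d=k$, and let $a_i$ be the columns of the resulting $A$. Apply Lemma \ref{lem:shift} to $U^TA$, $y=U^Tu$ and $\nu_i=|a_i|/\sqrt\varepsilon$. Then $B=U^T(A+ut^T)$ has $\|B^{-1}\|\le50$ and $\|B\|\le1300\sqrt{k/\varepsilon}$. Define
\begin{equation}\label{eq:robust}
W=UB^{-T},\qquad h_j=(A+ut^T)^T\bigl(\tilde x_j+\sqrt\varepsilon\,|r_j|u\bigr).
\end{equation}
The vectors $a_i,t,u,x_j$ are nonnegative, and $u^Tr_j=0$. Hence
\[
(h_j)_i=(a_i+t_iu)^T\bigl(x_j-r_j+\sqrt\varepsilon\,|r_j|u\bigr)\ge-a_i^Tr_j+t_i\sqrt\varepsilon\,|r_j|\ge0 .
\]
Finally, $Wh_j=\tilde x_j+\sqrt\varepsilon\,|r_j|u$, so \eqref{eq:each} holds with equality.
\end{proof}

The last theorem shows that this bound has the right order in both parameters. It also shows that Theorem \ref{thm:upper} fails if its hypothesis $\tilde X\ge0$ is replaced by $X\ge0$.

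\begin{theorem}\label{thm:robustlower}
Let $k\ge2$, $0<\eta<1$ and $0\le\varepsilon<\eta^2$. There is a nonnegative matrix $X$ with $2k-1$ rows and a unique best rank-$k$ approximation such that every $W\in\R^{(2k-1)\times k}$ and $H\ge0$ satisfying \eqref{eq:each} have
\[
\cond(W)^2\ge(k-1)(\eta^{-2}-1).
\]
\end{theorem}

\begin{proof}
Put $p=k-1$, and choose $\beta>0$ with $\sqrt\varepsilon+\beta(1+\sqrt{2p})\le\eta$. In $\R\times\R^p\times\R^p$, define
\[
u=\bigl(\sqrt{1-2p\beta^2},\,\beta\mathbf1,\,\beta\mathbf1\bigr),\qquad Jy=\tfrac1{\sqrt2}(0,y,-y),\qquad L=\R u\oplus J\R^p .
\]
Here $u$ is a strictly positive unit vector, and $J$ is an isometry with range orthogonal to $u$. Let $\mathcal Y=-\mathcal Y$ be a finite $\beta$-net of the unit sphere of $\R^p$. For each $y\in\mathcal Y$, include the column
\[
x(y)=\sqrt2\,(0,y_+,y_-)=Jy+z(y),\qquad z(y)=\tfrac1{\sqrt2}(0,\,y_++y_-,\,y_++y_-).
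\]
The vector $z(y)$ has unit length, is even in $y$, and is orthogonal to $J\R^p$. Write $z(y)=\zeta(y)u+r(y)$ with $r(y)\in L^\perp$. Then $|r(y)|\le1$ and $0<\zeta(y)\le\beta\sqrt{2p}$.

By symmetry of $\mathcal Y$, these columns contribute $\rho u^T$ to the block of the scatter matrix that maps $L$ to $L^\perp$, where $\rho=\sum_y\zeta(y)r(y)$. We cancel this block by including the column $su-\rho/s$, which is positive for large $s$. Finally, include the positive columns $N(u\pm\beta Je_i)$, $1\le i\le p$, which span $L$. Now $L$ is invariant under the scatter matrix. For large $N$ it is the leading $k$-dimensional eigenspace, with a strict spectral gap.

Suppose \eqref{eq:each} holds. The last $2p$ columns have zero residual, so $W$ has range $L$. By Pythagoras' theorem, each $Jy+\zeta(y)u$ with $y\in\mathcal Y$ is within $\sqrt\varepsilon$ of the cone $W\R_{\ge0}^k$. Consequently, $Jy$ is within $\eta$ of this cone for every unit vector $y$.

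Write row $i$ of $W^+$ as $b_i=t_iu+Jf_i$. It is nonnegative on the cone, so $f_i^Ty\ge-\eta|b_i|$ for all unit $y$. Thus $|f_i|\le\eta|b_i|$, or equivalently $t_i^2\ge(\eta^{-2}-1)|f_i|^2$. Summing over $i$ gives
\[
\sigma_{\min}(W)^{-2}\ge|W^+u|^2\ge(\eta^{-2}-1)\|W^+J\|_F^2\ge(\eta^{-2}-1)\,p\,\|W\|^{-2}.\qedhere
\]
\end{proof}

For $0<\varepsilon\le\frac14$, the choice $\eta^2=2\varepsilon$ gives $\cond(W)\ge\frac12\sqrt{(k-1)/\varepsilon}$, which matches Theorem \ref{thm:robust}. For the exact optimum, note that Theorem \ref{thm:robust} makes the infimum of the semi-NMF error equal to the SVD error. Every global minimizer for these matrices therefore has $WH=\tilde X$ and satisfies \eqref{eq:each} with $\varepsilon=0$. Taking $\eta$ small forces all global minimizers to be arbitrarily ill conditioned, already for $k=2$ and three features.

\section{Algorithm}

Algorithm \ref{alg:main} carries out the proofs of Theorems \ref{thm:upper} and \ref{thm:robust}. Its loop runs at most $1+\log_{16}k$ times, and each pass needs at most four random matrices in expectation. The expected running time is therefore polynomial in $m$ and $n$. We count real arithmetic operations, with the SVD and Gaussian sampling as primitives. The randomness affects the running time but not the guarantees.

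\begin{algorithm}[ht]
\caption{Computing a well-conditioned basis}
\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} $X$ and $k\ge2$; either $\varepsilon=0$ with $\tilde X\ge0$, or $0<\varepsilon\le1$ with $X\ge0$
\STATE Compute $U$ and $\tilde X$
\STATE If $\varepsilon=0$, form $A_0$ as in Theorem \ref{thm:upper}; otherwise set $A_0=0$
\STATE Set $Z\gets0$ and $j\gets0$
\WHILE{$U^T(A_0+Z)$ has $d_j>0$ singular values below $\frac12+2^{-j-1}$}
\STATE Collect their left and right singular vectors in $E$ and $F$
\REPEAT
\STATE Draw a Haar orthogonal $O$, set $T=2UEOF^T$, and form $Z_j$ by \eqref{eq:clip}
\UNTIL{$\|Z_j-T\|_F^2\le4^{-j-4}d_j$}
\STATE Set $Z\gets Z+Z_j$ and $j\gets j+1$
\ENDWHILE
\STATE Form $\mu,\nu$ by \eqref{eq:munu}, and obtain $t$ from Lemma \ref{lem:shift} for $(U^T(A_0+Z),\,U^T\mu,\,\nu)$
\STATE Set $A\gets A_0+Z+\mu t^T$
\IF{$\varepsilon=0$}
\STATE \textbf{Output:} $W,H$ given by \eqref{eq:WH}
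\ELSE
\STATE Obtain a new $t$ from Lemma \ref{lem:shift} for $(U^TA,\,U^Tu,\,(|a_i|/\sqrt\varepsilon)_i)$
\STATE \textbf{Output:} $W,H$ given by \eqref{eq:robust}
\ENDIF
\end{algorithmic}
\end{algorithm}

\section{Examples and Comparisons}

The following examples are exact calculations; we report no numerical experiments.

The first shows that condition number $1$ is already unattainable in rank three. Take the classical matrix with columns $e_1+e_2$, $e_2+e_3$, $e_3+e_4$, $e_4+e_1$ \cite{thomas}. If $X=WH$ with $k=3$ and $\cond(W)=1$, then $H^TH$ is a positive multiple of $X^TX$. Opposite columns of $H$ have disjoint supports, while cyclically consecutive columns have intersecting supports. The four intersections are pairwise disjoint, which is impossible with three rows.

The second shows that the farthest-pair construction of \cite{lu} can be arbitrarily far from the best conditioning. Let $e=(1,1,1)^T/\sqrt3$, complete it to an orthonormal basis $e,f,g$, and let $0<\delta<\frac12$. Consider the positive matrix
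\[
X=\bigl[\,8e,\quad4e+f,\quad4e+\delta^2f+\delta g,\quad4e+\delta^2f-\delta g\,\bigr].
\]
The construction first rescales the columns onto the plane $e^Tx=8$. There the unique farthest pair is $8e$ and $8e+2f$. It then projects from $8e$ onto $f^Tx=2$ and returns
\[
W=\bigl[\,8e,\quad8e+2f+(2/\delta)g,\quad8e+2f-(2/\delta)g\,\bigr].
\]
The last two columns meet at an angle $\theta$ with $\tan(\theta/2)=1/(\sqrt{17}\,\delta)$. For two vectors at this angle, the trace and determinant of the Gram matrix show that their condition number $\kappa$ obeys $\kappa+\kappa^{-1}\ge2/\sin\theta$. Thus $\cond(W)\ge1/(\sqrt{17}\,\delta)$ under every column scaling, although $X=I_3X$ has condition number $1$.

Table \ref{tab} summarizes the worst-case bounds.

\begin{table}[ht]
\centering
\caption{Worst-case condition number of the basis, up to absolute constants}
\label{tab}
\begin{tabular}{|l|l|c|c|}
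\hline
Input & Factorization & Lower bound & Upper bound\\
\hline
$\tilde X\ge0$ & Farthest pairs \cite{lu}, $k=3$ & unbounded & --\\
$\tilde X\ge0$ & Best rescaled row selection & $\sqrt k$ & $k$ \cite{gtz,bss}\\
$\tilde X\ge0$ & Best global optimum & $k^{1/3}/\log k$ & $k^{1/3}$\\
$X\ge0$ & Best global optimum, $k\ge2$ & unbounded & --\\
$X\ge0$ & Best under \eqref{eq:each}, $k\ge2$, $0<\varepsilon\le\frac14$ & $\sqrt{k/\varepsilon}$ & $\sqrt{k/\varepsilon}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

For nonnegative data, the scatter matrix fixes the optimal error of semi-NMF but leaves the basis largely free. When the projected data are nonnegative, this freedom yields condition number $O(k^{1/3})$. The exponent is optimal and is out of reach of row selection. For general nonnegative data, exact optimality can force arbitrarily poor conditioning, while a relative allowance $\varepsilon$ on each sample reduces the worst case to order $\sqrt{k/\varepsilon}$.

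Three questions remain. A factor $\log k$ separates Theorems \ref{thm:upper} and \ref{thm:lower}, and our constants are large and unoptimized. The matrices of Theorem \ref{thm:lower} may have exponentially many columns, so better bounds may hold for polynomially many samples. Finally, Theorem \ref{thm:robustlower} concerns the guarantee for each sample. We have not determined the sharp trade-off when only the total error is constrained.

\end{document}
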